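\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\newcommand{\Luk}{{\normalfont\textsf{\L}}}
\newcommand{\LLuk}{\mathcal{L}_\Luk}
\newcommand{\LLukint}{\mathcal{L}^\mathbb{Q}_\Luk}
\newcommand{\Pmbb}{\mathbb{P}}
\newcommand{\Qmbb}{\mathbb{Q}}
\newcommand{\Hmsf}{\mathsf{H}}
\newcommand{\Amsf}{\mathsf{A}}
\newcommand{\nexp}{\mathsf{NEXP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\halt}{\mathsf{halt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{convention}{Convention}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sufficient Sets of Values for Abduction in Łukasiewicz Logic}
\author{Claude}
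\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explanations in Łukasiewicz logic can be built from literals such as $p\geq c$ and $p<c$, where $c$ ranges over a finite \emph{scale} of rational numbers. Inoue and Kozhemiachenko asked whether a `minimally sufficient' set of values can be computed from the theory. We call a scale \emph{sufficient} if it yields an explanation and no refinement of it can improve any of its minimal explanations. We prove that the existence of a sufficient scale is undecidable. This holds with two abducible variables, which is optimal. With four, it holds in the simple clause fragment, where minimal explanations over a given scale are recognisable in polynomial time. For one fixed problem with four abducibles, it is also undecidable whether a given finite set of hypotheses has any finite sufficient extension. For scales of the form $\{0,\frac1N,\ldots,1\}$, the existence problem is $\nexp$-complete, and the least sufficient $N$ can be doubly exponential.
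\end{abstract}

\section{Introduction}
Logic-based abduction looks for a statement that is consistent with a theory $\Gamma$ and, together with it, entails an observation $\chi$ \citep{EG}. When propositions have truth degrees, a natural explanation restricts these degrees to intervals, as in `the valve is at least one third open'. One then has to decide which numbers may serve as endpoints. A poor choice distorts the answers. If only tenths are available, the weakest explanation we can state is `the valve is at least $\frac{4}{10}$ open', which assumes more than the theory requires. This paper asks whether the endpoints can be chosen so that such distortions never occur.

\paragraph{Finite-Valued Reductions}
For deduction in Łukasiewicz logic~$\Luk$, finitely many values always suffice. \citet{Mundici87} and \citet{AC} reduce validity in $\Luk$ to validity in finite-valued Łukasiewicz logics, whose truth values are $0,\frac1N,\ldots,1$. The numbers $N$ involved have polynomially many bits.

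\paragraph{Abduction with Intervals}
Early work on fuzzy abduction took explanations to be assignments of truth degrees \citep{YM,Vojtas}. \citet{IK} introduced \emph{interval terms} as explanations and studied the complexity of abduction when a finite set of hypotheses is part of the input. They showed that solution existence is $\Sigma^\mathsf{P}_2$-complete in general. In the simple clause fragment it is $\mathsf{NP}$-complete, and minimal solutions are recognisable in polynomial time. The probabilistic framework of \citet{FIK} likewise takes a set of values $\{0,\frac1N,\ldots,1\}$ as given.

\citet{IK} observe that the choice matters: in their running example, twelfths give the exact weakest explanation and tenths do not. Pointing to the finite-valued reductions, they close by asking whether a `minimally sufficient' set of values can be computed from the theory. We know of no earlier answer. The closest topics are the enlargement of a single interval explanation \citep{Izza} and monadic decomposition \citep{Veanes}, which asks whether a definable set is a finite union of products.

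\paragraph{Contributions}
The question was posed informally, and we consider three readings. A set of values may be required to express \emph{some} weakest explanation, \emph{all} weakest explanations, or to report \emph{only} explanations that really are weakest. Quantifier elimination settles the first two readings. The first allows distorted answers, and the second is unattainable as soon as two hypotheses can be traded against each other continuously. We call the third property \emph{sufficiency}. It is what makes every minimal solution returned by a solver for finite sets of hypotheses final.

Our main result is that the existence of a sufficient set of values, shared by all abducible variables, is undecidable. This holds for two abducibles (Theorem~\ref{thm:two}) and for simple clause problems with four (Theorem~\ref{thm:SC}). Hence no computable function of the problem bounds the number of values needed. Sharing the values is not the source of the difficulty: the existence of an arbitrary finite sufficient extension of a set of hypotheses is undecidable too, even for a fixed theory (Theorem~\ref{thm:fixed}). Finally, if only the value sets of finite-valued logics are admitted, the problem is $\nexp$-complete and $N$ may need exponentially many bits (Theorem~\ref{thm:uniform}).

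\paragraph{Plan of the Paper}
Section~\ref{sec:luk} recalls the logic, and Section~\ref{sec:scales} defines sufficiency and treats the two easy readings. Section~\ref{sec:arbitrary} contains the undecidability results. Section~\ref{sec:uniform} deals with the value sets of finite-valued logics, and Section~\ref{sec:conclusion} lists what remains open.

\section{Łukasiewicz Logic}\label{sec:luk}
Formulas of $\LLuk$ are built from propositional variables using $\neg$, $\odot$, $\oplus$, and $\rightarrow$. The language $\LLukint$ also has \emph{interval literals} $p\lozenge c$, where $\lozenge\in\{\leq,<,\geq,>\}$ and $c\in[0,1]\cap\Qmbb$.

\begin{definition}[Semantics]
A \emph{valuation} $v$ maps variables to $[0,1]$. We set $v(p\lozenge c)=1$ if $v(p)\lozenge c$ and $v(p\lozenge c)=0$ otherwise, and
\begin{align*}
v(\neg\phi)&=1-v(\phi),&v(\phi\odot\psi)&=\max(0,v(\phi)+v(\psi)-1),\\
v(\phi\rightarrow\psi)&=v(\neg\phi\oplus\psi),&v(\phi\oplus\psi)&=\min(1,v(\phi)+v(\psi)).
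\end{align*}
We write $\Gamma\models\chi$ if $v(\chi)=1$ whenever $v$ gives the value $1$ to all formulas of $\Gamma$.
\end{definition}

The constant $\bot$ and the connectives $\wedge$ (minimum), $\vee$ (maximum), and $\leftrightarrow$ are definable, with $v(\phi\leftrightarrow\psi)=1$ iff $v(\phi)=v(\psi)$. An \emph{interval term} is a $\odot$-conjunction of interval literals. A \emph{simple literal} is $p$ or $\neg p$, and a \emph{simple clause} is a $\oplus$-disjunction of simple literals, with repetitions allowed.

\begin{convention}
We identify $\neg(p\leq c)$ with $p>c$, and likewise for the other literals. Numbers are written in binary. A \emph{box} is a non-empty product of subintervals of $[0,1]$ with rational endpoints, each endpoint being open or closed. A \emph{PL map} is a continuous, strictly monotone, piecewise affine map with rational coefficients from a rational interval $[a,b]$, $a<b$, to $[0,1]$.
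\end{convention}

We will use quantifier elimination in the following standard form \citep{Sontag,Weispfenning}.

\begin{proposition}\label{prop:QE}
Consider formulas of linear arithmetic over $\mathbb R$ or $\Qmbb$ with a bounded number of quantifier blocks. A formula of size $m$ can be transformed in time $2^{\poly(m)}$ into an equivalent disjunction of systems of strict and non-strict linear inequalities whose integer coefficients have $\poly(m)$ bits.
\end{proposition}

Indeed, $k$ hyperplanes in dimension at most $m$ determine $(k+1)^{O(m)}$ cells, and the projection of a cell is defined by inequalities whose coefficients are minors of order at most $m+1$. One applies this once for each block.

\section{Sufficient Scales}\label{sec:scales}
Since the hypotheses are to be computed, a problem will specify only the variables they may mention.

\begin{definition}[Problems and solutions]
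An \emph{abduction problem} is a triple $\Pmbb=\langle\Gamma,\chi,\Amsf\rangle$, where $\Gamma\cup\{\chi\}\subseteq\LLukint$ is finite and $\Amsf=\{p_1,\ldots,p_n\}$ is a set of variables called \emph{abducibles}.
\begin{itemize}[noitemsep]
\item A \emph{solution} is an interval term $\tau$ over $\Amsf$ such that $\Gamma,\tau\models\chi$, $\Gamma,\tau\not\models\bot$, and $\tau\not\models\chi$.
\item It is \emph{minimal} if every solution entailed by $\tau$ entails $\tau$.
\item For a finite set $\Hmsf$ of interval literals over $\Amsf$, an \emph{$\Hmsf$-solution} is a solution built from $\Hmsf$. It is \emph{$\Hmsf$-minimal} if every $\Hmsf$-solution entailed by it entails it.
\end{itemize}
\end{definition}

The $\Hmsf$-solutions and the $\Hmsf$-minimal solutions are the proper and the entailment-minimal solutions of $\langle\Gamma,\chi,\Hmsf\rangle$ in the sense of \citet{IK}.

\begin{definition}[Sufficiency]
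A finite set $\Hmsf$ is \emph{sufficient} for $\Pmbb$ if there is an $\Hmsf$-solution and every $\Hmsf$-minimal solution is minimal.

A \emph{scale} is a finite set $V$ with $\{0,1\}\subseteq V\subseteq[0,1]\cap\Qmbb$. It is \emph{sufficient} if the set $\Hmsf_V$ of all literals $p\lozenge c$ with $p\in\Amsf$ and $c\in V$ is sufficient. The scales $V_N=\{0,\frac1N,\ldots,1\}$ are called \emph{uniform}.
\end{definition}

So $\Hmsf$ is sufficient when it has minimal solutions and none of them is superseded after further hypotheses are added. As $\Hmsf$ is finite, the second condition says equivalently that every $\Hmsf$-solution entails an $\Hmsf$-solution that is minimal.

\begin{example}\label{ex:valves}
A pump $o$ is fed through two valves, open to degrees $p$ and $q$, and runs at full power once $2p+3q\geq1$. Let $\Gamma=\{(p\oplus p\oplus q\oplus q\oplus q)\rightarrow o\}$, $\chi=o$, and $\Amsf=\{p,q\}$. The minimal solutions are the terms $(p\geq c)\odot(q\geq d)$ with $2c+3d=1$, so no scale expresses all of them.

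The scale $\{0,\frac13,\frac12,1\}$ is sufficient, as every solution over it entails $p\geq\frac12$ or $q\geq\frac13$. No uniform scale is sufficient. The solutions $p\geq1$ and $q\geq1$ force $6\mid N$, and then $(p\geq\frac12-\frac1N)\odot(q\geq\frac1N)$ is $\Hmsf_{V_N}$-minimal without being minimal. In particular, refining a scale can destroy its sufficiency.
\end{example}

From now on, we identify a satisfiable interval term with the box in $[0,1]^n$ on which it is true. Entailment between terms becomes inclusion, and a box lying between two solutions is a solution. Terms over $\Hmsf_V$ correspond to \emph{$V$-boxes}, i.e., boxes with all endpoints in $V$. Table~\ref{tab} summarises our results, and the next statement accounts for its first two rows.

\begin{table}
\centering
\begin{tabular}{lll}
Required of the scale&Existence&Values needed\\\midrule
expresses some minimal solution&always&polynomially many bits\\
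expresses all minimal solutions&decidable&polynomially many bits\\
sufficient and uniform&$\nexp$-complete&exponentially many bits\\
sufficient&$\Sigma^0_1$-complete&no computable bound
\end{tabular}
\caption{Choosing a scale for a problem that has solutions.}\label{tab}
\end{table}

\begin{proposition}\label{prop:easy}~
\begin{enumerate}[noitemsep]
\item It is decidable whether a given $\Hmsf$ is sufficient for a given $\Pmbb$.
\item Every solution is contained in a minimal one. If $\Pmbb$ has solutions, then some minimal solution has endpoints with $\poly(|\Pmbb|)$ bits.
\item It is decidable whether $\Pmbb$ has finitely many minimal solutions. If it does, their endpoints have $\poly(|\Pmbb|)$ bits. Together with $0$ and $1$ they then form a sufficient scale, provided $\Pmbb$ has a solution.
\item A problem with one abducible has finitely many minimal solutions.
\end{enumerate}
\end{proposition}
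\begin{proof}
Fix which of the $2n$ endpoints are open. Using one variable for the value of each subformula, `is a solution' and `is a minimal solution' become formulas of linear arithmetic in the endpoints, of polynomial size and with boundedly many quantifier blocks. Proposition~\ref{prop:QE} now gives Item~1.

Given a solution and one of its endpoints, take the union of all solutions obtained by relaxing that endpoint. This union is a solution, and its endpoints are rational by Proposition~\ref{prop:QE}. After each endpoint has been treated once, none can be relaxed, so the box is minimal.

Apply Proposition~\ref{prop:QE} to `is a minimal solution'. Each solvable system it produces has a solution with polynomially many bits, and the set of minimal solutions is finite iff each system has at most one solution. A scale containing the endpoints of all minimal solutions is sufficient by the previous paragraph. This proves Items~2 and~3. For Item~4, a minimal solution is a connected component of the set of values of $p_1$ at which $\Gamma$ entails $\chi$, and this set is a finite union of intervals.
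\end{proof}

Our lower bounds will be geometric.

\begin{definition}
A problem \emph{presents} $G\subseteq[0,1]^n$ if its solutions are exactly the boxes contained in $G$. A scale $V$ \emph{fits} $G$ if every $V$-box contained in $G$ lies in a $V$-box that is maximal among all boxes contained in $G$.
\end{definition}

If $\Pmbb$ presents $G$, then $V$ is sufficient iff $V$ fits $G$ and $G$ contains a $V$-box.

\begin{lemma}\label{lem:present}
Given a finite union $G\subseteq[0,1]^n$ of closed rational polytopes, one can compute $\phi(p_1,\ldots,p_n)\in\LLuk$ such that $\langle\{\phi\rightarrow o\},o,\{p_1,\ldots,p_n\}\rangle$ presents $G$, where $o$ is a fresh variable.
\end{lemma}
\begin{proof}
For an affine $\ell$ with integer coefficients, one can compute an $\LLuk$-formula with the value $\min(1,\max(0,1+\ell))$ \citep{McN,Mundici94}. This value is $1$ iff $\ell\geq0$. Combining such formulas by $\wedge$ and $\vee$ gives a $\phi$ that takes the value $1$ exactly on $G$. Now $\phi\rightarrow o$ and a box entail $o$ iff the box lies in $G$. Every box is consistent with $\phi\rightarrow o$, and no box alone entails $o$.
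\end{proof}

\begin{remark}\label{rem:pieces}
We will assemble $G$ from finitely many \emph{pieces}. Either the pieces are closed and pairwise disjoint, or they have the form $\{\sigma\}\times D$ with pairwise distinct \emph{selectors} $\sigma$. Since boxes are connected, each box in $G$ lies in exactly one piece. Thus $V$ fits $G$ iff it fits every piece. Moreover, $V$ fits $\{\sigma\}\times D$ iff $\sigma\notin V$ or $V$ fits $D$.
\end{remark}

\section{Arbitrary Scales}\label{sec:arbitrary}
Sufficiency makes some values force the presence of others, and we will use this to simulate computations. The obstacle is that a region of the plane reacts not only to two values that match exactly, but also to values that are merely neighbours in the scale. These unintended interactions force further values, which could corrupt the computation or never stop appearing. We first handle them in a combinatorial setting and then turn to geometry.

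\subsection{Matching Systems}
For a finite set $Y$, let $\lfloor u\rfloor_Y$ be the greatest element of $Y$ not exceeding $u$.

\begin{definition}
A \emph{matching system} consists of finitely many predicates and constraints. A \emph{model} interprets each predicate as a scale so that all constraints hold. The constraints are of three kinds.
\begin{itemize}[noitemsep]
\item A \emph{link} says: if $c\in A$, then $d\in B$. Here $c$ and $d$ are rational constants.
\item An \emph{inclusion} of $A$ in $B$ along an increasing PL map $\ell$ on $[a,b]$ says that $a,b\in A$ and $\ell[A\cap[a,b]]\subseteq B$.
\item A \emph{matching} $(X,Y,Z)$ says that $\lfloor u\rfloor_Y\in X\cap Z$ for all $u\in X\cup Z$.
\end{itemize}
No predicate may occur more than once in the matchings.
\end{definition}

A matching implies $Y\cap Z\subseteq X$, and so acts as a rule with two premises. Three further constraints are definable.
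\begin{itemize}[noitemsep]
\item `$c\in A$' is a link with the premise $0\in A$.
\item `$A\cap[a,b]=\{a,b\}$' is an inclusion of $A$ in itself along a bijection $\ell$ of $[a,b]$ with $\ell(u)<u$ on $(a,b)$. This works because $A$ is finite.
\item `$c\notin A$' is the link from $c\in A$ to $\frac12\in E$, where $E$ is a fresh predicate constrained by $E\cap[0,1]=\{0,1\}$.
\end{itemize}

In the next proof, a model has to guess a time bound, encoded as a small number. The computation then moves only towards larger numbers. This keeps the unintended values finite in number, and we place them at points that the computation never visits.

\begin{lemma}\label{lem:systems}
Given a Turing machine $M$, one can compute a matching system that has a model iff $M$ halts on the empty tape.
\end{lemma}
\begin{proof}
Let $M$ be deterministic with a one-way infinite tape. Write $S(t,i)\in\Sigma$ for the content of cell $i\geq0$ at time $t\geq0$, including the state if the head is there. We may assume that $M$ idles after halting, that $S(t,i)$ lies in a subalphabet $\Sigma_0$ iff $i=0$, and that $M$ halts iff $S(t,0)=\halt$ for some $t$. Initially $S(0,0)=s_0$ and $S(0,i)=\square$ for $i>0$. There are functions $\delta_0$ and $\delta$ with
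\begin{align*}
S(t+1,0)&=\delta_0(S(t,0),S(t,1)),\\
S(t+1,i)&=\delta(S(t,i-1),S(t,i),S(t,i+1))\qquad(i>0).
\end{align*}

\emph{The rules.} The \emph{working predicates} are $I$, all $s\in\Sigma$, and all pairs $[s,s']$. Consider the following Horn rules over positive rationals $u$:
\begin{align*}
I(\tfrac u3)&\Rightarrow I(u),&I(\tfrac u3)&\Rightarrow\square(u),\\
s(\tfrac u6),\ s'(\tfrac u2)&\Rightarrow[s,s'](u),&[s,s'](\tfrac u8),\ s''(\tfrac{3u}{16})&\Rightarrow\delta(s,s',s'')(u),
\end{align*}
and, for $s\in\Sigma_0$, the rules $s(\frac u{16}),\ s'(\frac{3u}{16})\Rightarrow\delta_0(s,s')(u)$. Let $\Lambda=\{2^i3^j\mid i,j\in\mathbb Z\}$. Repeating a premise where necessary, every rule has the form
\[A(au),\ B(bu)\Rightarrow C(u)\qquad\text{with }a,b\in\Lambda\cap[\tfrac1{16},\tfrac12].\]
By induction and unique factorisation, the facts derivable from $I(u_0)$ and $s_0(u_0)$ are exactly the following:
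\begin{equation}\label{eq:facts}
\begin{array}{ll}
I(3^iu_0)&\text{for }i\geq0,\\
s(16^t3^iu_0)&\text{for }s=S(t,i),\\
{[s,s']}(2\cdot16^t3^iu_0)&\text{for }i>0,\ s=S(t,i-1),\ s'=S(t,i).
\end{array}
\end{equation}

\emph{The system.} Let $\gamma=\frac1{256}$. We impose the following constraints.
\begin{enumerate}[(i),noitemsep]
\item For each rule $A(au),B(bu)\Rightarrow C(u)$, a matching $(X,Y,Z)$ on fresh predicates. We include $A$ in $Z$ along $x\mapsto x/a$ and $B$ in $Y$ along $x\mapsto x/b$, both on $[0,\frac1{16}]$. We include $X$ in $C$ along the identity on $[0,1]$.
\item A matching $(X^*,Y^*,Z^*)$ on fresh predicates, with $\frac12\notin Z^*$ and $\frac{1+\gamma}2\in Z^*$. We include $Y^*$ in each of $I$, $s_0$, and a fresh predicate $W$ along $y\mapsto2y-1$ on $[\frac12,1]$.
\item An inclusion of $W$ in itself along $x\mapsto16x$ on $[0,\frac1{16}]$, and $W\cap[\frac1{16},1]=\{\frac1{16},1\}$.
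\item $\gamma\notin s$ for every $s\in\Sigma\setminus\{\halt\}$.
\end{enumerate}

\emph{If there is a model, then $M$ halts.} Let $y=\lfloor\frac{1+\gamma}2\rfloor_{Y^*}$. By (ii), $\frac12\in Y^*\setminus Z^*$ and $y\in Z^*$, so $y>\frac12$. Hence $u_0=2y-1$ lies in $(0,\gamma]$ and belongs to $I$, $s_0$, and $W$. By (iii), repeated multiplication by $16$ takes $u_0$ to $1$. Thus $u_0=16^{-t}\gamma$ for some $t\geq0$.

By (i), the model is closed under all rule instances whose conclusion has an argument $u\leq\gamma$. Premises have smaller arguments than conclusions, so the model contains every fact in~\eqref{eq:facts} with argument at most $\gamma$. In particular, $\gamma$ belongs to the predicate $S(t,0)$. By (iv), $S(t,0)=\halt$.

\emph{If $M$ halts, then there is a model.} Let $S(t,0)=\halt$, $u_0=16^{-t}\gamma$, and $y=\frac{1+u_0}2$. Put
\begin{align*}
X^*&=\{0,y,1\},&Y^*&=\{0,\tfrac12,y,1\},\\
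Z^*&=\{0,y,\tfrac{1+\gamma}2,1\},&W&=\{0\}\cup\{16^{-j}\mid0\leq j\leq t+2\},
\end{align*}
and interpret the auxiliary predicates $E$ as $\{0,1\}$. Start with $\{0,\frac1{16},1\}$ for each working predicate, add $u_0$ to $I$ and $s_0$, and start with $\{0,1\}$ for the fresh predicates of (i). Then (ii) and (iii) hold. Close the sets under the inclusions of (i). These inclusions form no cycle, so the sets stay finite.

We maintain $X\subseteq Y\cap Z$ for each rule. A \emph{defect} is a rule together with a point $u\in Z$ such that $\lfloor u\rfloor_Y\notin X$. If there are no defects, all matchings hold. Otherwise, take a defect with the least $u$ and \emph{repair} it as follows. If $u\in Y$, let $u'=u$. If not, choose a rational $u'\notin\Lambda$ with
\[\max(\lfloor u\rfloor_Y,\tfrac34u)<u'<u.\]
Add $u'$ to the sets $X$, $Y$, and $Z$ of this rule, and close under the inclusions again.

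This process terminates. Adding $u'$ to all three sets removes the defect and creates no new one. Closing adds $u'$ to $C$ and at most one point to each $Y$ and each $Z$, and these points are at least $2u'\geq\frac32u$. So no defect appears at or below $u$. It follows that the positions of the repairs never decrease and that no defect is repaired twice. The point of a defect entered $Z$ either before the first repair or while closing after some repair, which we call its parent. The repairs therefore form a finitely branching forest with finitely many roots. Along a branch, the positions lie in $(0,1]$ and grow by a factor of at least $\frac32$. Hence the forest is finite.

It remains to check (iv). We claim that if $u\in\Lambda\cap(0,\gamma]$ enters a working predicate $C$, then $C(u)$ is listed in~\eqref{eq:facts}. This holds at the start. Later, $u$ can enter $C$ only from the set $X$ of some rule, after a repair with $u'=u$. As $u'\in\Lambda$, this point already belonged to both $Y$ and $Z$. Repairs add no new points of $\Lambda$ to $Y$ or $Z$ directly, so $u$ entered them through the inclusions. Thus $au\in A$ and $bu\in B$ held earlier. Both numbers lie in $\Lambda\cap(0,\gamma]$, and the claim follows by induction. Since $\gamma=16^tu_0$, we get $\gamma\in s$ only for $s=S(t,0)=\halt$.
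\end{proof}

\subsection{Two Abducibles}
Matchings describe the behaviour of scales on trapezoids. Let $f,g,h$ be PL maps on $[a,b]$, where $f$ and $h$ have disjoint images and opposite directions. Define
\[T(f,g,h)=\{(x,g(u))\mid u\in[a,b],\ x\text{ lies between }f(u)\text{ and }h(u)\text{, inclusive}\}.\]

\begin{lemma}\label{lem:trapezoid}
Let $V$ contain the images of $a$ and $b$ under $f,g,h$. Put $X=f^{-1}[V]$, $Y=g^{-1}[V]$, $Z=h^{-1}[V]$, and $T=T(f,g,h)$.
\begin{enumerate}[noitemsep]
\item If $|f-h|$ is decreasing, then $V$ fits $T$ iff $\lfloor u\rfloor_Y\in X\cap Z$ for all $u\in X\cup Z$.
\item In all cases, if $V$ fits $T$, then $Y\cap Z\subseteq X$. If $Y=Z\subseteq X$, then $V$ fits $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Item~1, we may assume by symmetry that $f<h$, so $f$ increases and $h$ decreases. For rational $t\in[a,b]$, let $B_t=[f(t),h(t)]\times g[[a,t]]\subseteq T$. A box $J\times J'\subseteq T$ lies in $B_t$ for $t=\sup g^{-1}[J']$. The boxes $B_t$ are pairwise incomparable, so they are the maximal boxes of $T$. Moreover, $B_t$ is a $V$-box iff $t\in X\cap Y\cap Z$.

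Suppose that $V$ fits $T$. Let $u\in X$ and $t=\lfloor u\rfloor_Y$. The point $(f(u),g(t))$ is a $V$-box in $T$, so it lies in some $B_{t'}$ with $t'\in X\cap Y\cap Z$. Then $t\leq t'\leq u$, whence $t=t'\in X\cap Z$. The case $u\in Z$ is symmetric.

Conversely, assume the condition and take a $V$-box in $T$. As $T$ is closed, we may assume that the box is closed, say $[c,d]\times J'$. Let $t=\max g^{-1}[J']\in Y$, and let $u\geq t$ be greatest with $f(u)\leq c$ and $d\leq h(u)$. Then $u=b$, $f(u)=c$, or $h(u)=d$, so $u\in X\cup Z$. For $t'=\lfloor u\rfloor_Y\in[t,u]$, the $V$-box $B_{t'}$ contains the given one.

Item~2 follows from Item~1 after reversing the parameter if necessary.
\end{proof}

\begin{theorem}\label{thm:two}
It is $\Sigma^0_1$-complete to decide whether an abduction problem has a sufficient scale. Hardness holds for problems $\langle\{\phi(p,q)\rightarrow o\},o,\{p,q\}\rangle$ with $\phi\in\LLuk$.
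\end{theorem}
\begin{proof}
Membership follows from Proposition~\ref{prop:easy}. For hardness, take a matching system. We construct a finite union $G\subseteq[0,1]^2$ of closed rational polytopes, with $(1,1)\in G$, such that some scale fits $G$ iff the system has a model. Lemmas~\ref{lem:present} and~\ref{lem:systems} then give the result.

A \emph{block} $C$ is a closed interval in $(0,1)$ with a rational affine bijection $e_C\colon[0,1]\rightarrow C$. All blocks will be pairwise disjoint. Each predicate $A$ gets a \emph{chain} of consecutive blocks $A_0,\ldots,A_K$, listed from left to right, whose maps alternate in direction. Here $K$ is twice the number of constraints. For each matching $(X,Y,Z)$, we place the three chains in the order $X,Z,Y$ and make $e_{X_0}$ increasing and $e_{Z_0}$ decreasing. This is possible because no predicate occurs twice in the matchings. Additional \emph{relay blocks} are placed to the left of all chains, and \emph{fresh points} are distinct positive rationals to the left of all blocks.

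The set $G$ has the following pieces.
\begin{enumerate}[(a),noitemsep]
\item For each $A$ and $i<K$, the trapezoid $T(e_{A_{i+1}},e_{A_i},e_{A_i})$.
\item For each matching $(X,Y,Z)$, the trapezoid $T(e_{X_0},e_{Y_0},e_{Z_0})$.
\item For each inclusion of $A$ in $B$ along $\ell$ on $[a,b]$, reserve an unused index $i\geq1$ such that $e_{A_{i-1}}$ and $e_{B_0}$ have the same direction. Take a new relay block $C$ of the opposite direction. The pieces are $T(e_C,e_{A_i},e_{A_{i-1}})$ on $[0,1]$ and $T(e_{B_0}\circ\ell,e_C,e_C)$ on $[a,b]$.
\item For each link from $c\in A$ to $d\in B$, reserve an unused index $i\geq1$ and take a fresh point $w$. The pieces are $[0,w]\times\{e_{A_i}(c)\}$ and $[0,e_{B_0}(d)]\times\{w\}$.
\item Let $c_1,\ldots,c_m$ list the endpoints of all blocks and, for each inclusion in (c), the images of $a$ and $b$ under $e_{A_0}$, $e_C$, and $e_{B_0}\circ\ell$. Take fresh points $d_1>\cdots>d_{m+1}$. The pieces are $[d_1,1]\times\{1\}$ and $[d_{j+1},c_j]\times\{d_j\}$ for $j\leq m$.
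\end{enumerate}
The pieces are pairwise disjoint. Indeed, the second coordinates of a piece lie in one block, or equal one fresh point, or equal $1$. Only a chain block $A_i$ can be used in this way by more than one piece. It is used by at most one piece of type (a), whose first coordinates are at least $\min A_i$, and by at most one other piece, whose first coordinates are less than $\min A_i$. So Remark~\ref{rem:pieces} applies.

Each segment in (e) contains a point of the diagonal. By induction along them, $V$ fits them all iff it contains every $d_j$ and $c_j$. Also, $V$ fits a segment $[0,x]\times\{y\}$ iff $y\in V$ implies $x\in V$.

Suppose that $V$ fits $G$, and interpret each $A$ as $e_{A_0}^{-1}[V]$. By (e), these sets are scales, they contain the endpoints required by the inclusions, and Lemma~\ref{lem:trapezoid} applies to every trapezoid. By (a), $e_{A_i}[A]\subseteq V$ for all $i$. The pieces (b) give the matchings. The first piece in (c) gives $e_C[A]\subseteq V$, and the second then gives $\ell[A\cap[a,b]]\subseteq B$. The pieces (d) give the links. So we have a model.

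Conversely, take a model. Let $V$ consist of $0$, $1$, the points $d_j$, the sets $e_{A_i}[A]$, the set $e_C[A]$ for each inclusion in (c), and the point $w$ of each link whose premise holds. Then $V$ contains every $c_j$ and fits the segments. It fits the pieces (b) by Item~1 of Lemma~\ref{lem:trapezoid}, and the pieces (a) and (c) by Item~2.
\end{proof}

By Proposition~\ref{prop:easy}, the number of abducibles cannot be lowered to one. We also obtain that no bound in the style of \citet{AC} holds for sufficient scales.

\begin{corollary}
There is no computable function $F$ such that every problem $\Pmbb$ with two abducibles that has a sufficient scale has one with at most $F(|\Pmbb|)$ elements.
\end{corollary}
\begin{proof}
Given $k$, the existence of a sufficient scale with at most $k$ elements is a sentence of linear arithmetic over $\Qmbb$ and is therefore decidable. Such an $F$ would thus contradict Theorem~\ref{thm:two}.
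\end{proof}

\subsection{Simple Clause Fragment}
The simple clause fragment of \citet{IK} includes all problems in which $\Gamma$ consists of simple clauses and interval literals and $\chi$ is an interval term. For these problems, $\Hmsf$-minimal solutions are recognisable in polynomial time. This does not help in finding $\Hmsf$.

\begin{theorem}\label{thm:SC}
The existence of a sufficient scale is $\Sigma^0_1$-complete for simple clause problems with four abducibles and an interval term as the observation.
\end{theorem}
\begin{proof}
We first describe sets that such problems can present. Call an inequality \emph{clausal} if it has the form $L\geq c$ with $c\in[0,1]$, or $L>c$ with $c\in[0,1)$, where $L$ is the arithmetic sum of a list of simple literals over $\Amsf$. Suppose that $[0,1]^n\setminus G=K_1\cup\cdots\cup K_k$, where each $K_i$ is defined by a conjunction of clausal inequalities.

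Take fresh variables $o_1,\ldots,o_k$. For each inequality of $K_i$, take a fresh variable $w$ and put into $\Gamma$ the simple clause formed by $o_i$, $w$, and the literals of $L$. Also put $w\leq1-c$ into $\Gamma$, or $w<1-c$ if the inequality is strict. Let $\chi=\bigodot_i(o_i>0)$. Every point of $[0,1]^n$ extends to a model of $\Gamma$, and it extends to one with $o_i=0$ iff it lies in $K_i$. Hence this problem presents $G$.

Next, we need a piece that copies values. For a decreasing PL map $\mu$ on $[a,b]$ with $b<1$, let
\[R(\mu)=\{(x,y,z)\in[0,1]^3\mid a\leq y\leq b,\ y<x,\ z\leq\mu(y)\}.\]
Its maximal boxes are $(t,1]\times[a,t]\times[0,\mu(t)]$ for rational $t\in[a,b]$ and $[t,1]\times[a,t)\times[0,\mu(t)]$ for rational $t\in(a,b]$. Every box in $R(\mu)$ lies in one of these, with $t$ the upper endpoint of its second side. The box $(t,1]\times\{t\}\times\{0\}$ lies only in the first one with the same $t$. So if $a\in V$, then $V$ fits $R(\mu)$ iff $\mu[V\cap[a,b]]\subseteq V$.

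Now take a matching system. Give each predicate $A$ a single block with a map $e_A$, all these blocks being disjoint and of equal length. For each matching $(X,Y,Z)$, order the blocks as $Y,X,Z$, and make $e_Y,e_X$ increasing and $e_Z$ decreasing. We use the following subsets of $[0,1]^3$.
\begin{itemize}[noitemsep]
\item For a matching, $T(e_X,e_Y,e_Z)\times[0,1]$. It is defined by bounds on $y$ and two inequalities $y+c\leq x$ and $x+y\leq c'$ with $c,c'>0$.
\item For a link from $c\in A$ to $d\in B$, the box $[0,e_B(d)]\times\{e_A(c)\}\times[0,1]$.
\item For an inclusion of $A$ in $B$ along $\ell$, let $\mu=e_B\circ\ell\circ e_A^{-1}$. If $\mu$ is decreasing, we use $R(\mu)$. Otherwise, write $\mu=\mu_2\circ\mu_1$, where $\mu_1$ is a decreasing affine bijection onto a new relay block, and use $R(\mu_1)$ and $R(\mu_2)$.
\end{itemize}
Each of these sets $D$ becomes a piece $\{\sigma\}\times D$ of $G\subseteq[0,1]^4$ with its own selector $\sigma>0$ outside the blocks. Let $c_1,\ldots,c_m$ list these selectors, the endpoints of the blocks, and the endpoints of the domains of the maps $\mu$. Take further selectors $\sigma_1=0,\sigma_2,\ldots,\sigma_{m+1}$ outside the blocks and add the pieces
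\[\{\sigma_j\}\times[0,\sigma_{j+1}]\times[0,c_j]\times[0,1]\qquad(j\leq m).\]
The origin lies in $G$, and $V$ fits these last pieces iff it contains all $\sigma_j$ and $c_j$.

If $V$ fits $G$, then the sets $e_A^{-1}[V]$ form a model, by Lemma~\ref{lem:trapezoid} and the property of $R(\mu)$. Conversely, given a model, $G$ is fitted by the scale consisting of $1$, all selectors, the sets $e_A[A]$, and their images under the corresponding maps $\mu_1$.

Finally, $G$ is a positive Boolean combination of non-strict bounds on single variables and of inequalities of three forms:
\[y<x,\qquad y+c\leq x\quad(0<c<1),\qquad ky+k'x'\leq c\quad(c>0),\]
where $x'$ is $x$ or $z$ and $k,k'$ are positive integers. Shrinking all blocks towards $0$ by a common factor scales $c$ and leaves $k,k'$ unchanged, so we may assume $c<1$ throughout. The negations of these inequalities are $y+(1-x)\geq1$, $y+(1-x)>1-c$, and $ky+k'x'>c$, which are clausal. The negation of a bound is clausal or unsatisfiable. Thus the complement of $G$ has the required form, and Lemma~\ref{lem:systems} gives hardness. Membership follows from Proposition~\ref{prop:easy}.
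\end{proof}

\subsection{Arbitrary Sets of Hypotheses}
A scale offers the same values to every abducible. We now allow each literal to be chosen separately. The literals of one minimal solution always form a sufficient set, so the meaningful question is whether \emph{given} hypotheses can be extended to a sufficient set. With four abducibles and no restriction on the theory, exact matches can be tested directly. The problem then encodes the finiteness of the set of consequences of Horn rules \citep[cf.][]{Shmueli}.

\begin{theorem}\label{thm:fixed}
There are a fixed problem with four abducibles and a fixed scale $U$ such that the following are equivalent for every $c\in[0,1]\cap\Qmbb$:
\begin{enumerate}[noitemsep]
\item some finite set of interval literals containing $\Hmsf_{U\cup\{c\}}$ is sufficient;
\item some scale containing $U\cup\{c\}$ is sufficient.
\end{enumerate}
The set of numbers $c$ for which they hold is $\Sigma^0_1$-complete.
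\end{theorem}
\begin{proof}
A \emph{closure rule} consists of a closed rational interval $J\subseteq[0,1]$ and rational affine maps $f,g\colon J\rightarrow[0,1]$ with $f$ injective. It derives $g(x)$ from $x\in J$ and $f(x)$. Take a finite set of such rules, including the trivial one that derives $0$ from $0$.

We use the abducibles $r,p_0,p_1,p_2$, with indices modulo $3$. For each rule, each $j$, and each $\lozenge\in\{\leq,\geq\}$, take a new selector $\sigma$ and the piece defined by
\[r=\sigma,\qquad p_{j+1}\in J,\qquad p_{j+2}=f(p_{j+1}),\qquad p_j\mathbin{\lozenge}g(p_{j+1}).\]
Present the union of the pieces by Lemma~\ref{lem:present}. Since $f$ is injective, $p_{j+1}$ and $p_{j+2}$ are constant on every box in this piece. Its maximal boxes are obtained by fixing a rational value $x\in J$ of $p_{j+1}$. Let $U$ contain all selectors. The trivial rule then provides a solution over $U$.

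Suppose that $\Hmsf\supseteq\Hmsf_{U\cup\{c\}}$ is sufficient. Let $W$ be the set of all $d$ such that $\Hmsf$ contains the six literals $p_j\leq d$ and $p_j\geq d$. Assume that $x\in J$ and $x,f(x)\in W$. Each of the six pieces of this rule contains an $\Hmsf$-solution with $p_{j+1}=x$, namely a point with $p_j=0$ or $p_j=1$. Only one minimal solution contains this point, and expressing it requires $p_j\mathbin{\lozenge}g(x)$, unless $g(x)\in\{0,1\}$. In either case $g(x)\in W$. Thus $W$ is closed under the rules. Conversely, every scale that contains $U$ and is closed under the rules fits all pieces. So both conditions say that the closure of $U\cup\{c\}$ is finite.

It remains to choose the rules. By \citet{Minsky}, there is a two-counter machine for which the set of $i$ such that the run from $(l_0,i,0)$ visits finitely many configurations is $\Sigma^0_1$-hard: simulate a universal machine that also counts its steps. Take the predicates $Q,N,Z_1,Z_2$ and one predicate for each instruction label. Give them disjoint blocks avoiding the selectors, and represent a fact $A(u)$ by the value $e_A(u)$. We encode a configuration $(l,i,j)$ as $l(2^{-i}3^{-j})$.

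Let $m_1=2$ and $m_2=3$. For all labels $l$ and $k\in\{1,2\}$, take
\begin{align*}
l(u)&\Rightarrow Q(u),&Q(u),\ N(m_ku)&\Rightarrow N(u),\\
Q(u)&\Rightarrow Q(m_ku),&Q(u),\ Z_k(m_{3-k}u)&\Rightarrow Z_k(u).
\end{align*}
If $l$ increments counter $k$ and goes to $l'$, add $l(u)\Rightarrow l'(u/m_k)$. If $l$ goes to $l'$ when counter $k$ is zero, and otherwise decrements it and goes to $l''$, add
\[l(u),\ Z_k(u)\Rightarrow l'(u),\qquad l(u),\ N(m_ku)\Rightarrow l''(m_ku).\]
Restricted to those $u$ for which all arguments lie in $[0,1]$, these are closure rules. Let $U$ consist of $0$, $1$, the selectors, and the facts $N(1),Z_1(1),Z_2(1)$. Let $c$ encode $(l_0,i,0)$.

In the closure, $N$ holds only of codes of pairs of natural numbers, and $Z_k$ only of those whose $k$th entry is zero. Once $Q$ holds of a code, it holds of the codes of all componentwise smaller pairs, and $N$ and $Z_k$ are derived for all of these wherever they are correct. Hence the derived label facts are exactly the configurations of the run. If there are finitely many, then $Q$ is finite too, because its rules only multiply by $2$ or $3$ within $(0,1]$. The sets $N$ and $Z_k$ are contained in $Q\cup\{1\}$. So the closure is finite iff the run visits finitely many configurations. Membership in $\Sigma^0_1$ follows from Proposition~\ref{prop:easy}.
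\end{proof}

\section{Uniform Scales}\label{sec:uniform}
The finite-valued reductions suggest searching only among the scales $V_N$. By Example~\ref{ex:valves}, this search can fail when a sufficient scale exists. It is, however, decidable whether it succeeds. Our lower bound stores exponentially many bits in the divisibility properties of one number, an idea used for Presburger arithmetic by \citet{Gradel} and \citet{Haase}. What has to be shown here is that sufficiency can express a \emph{disjunction} of divisibility conditions.

\begin{lemma}\label{lem:gadgets}
Let $4\mid N$.
\begin{enumerate}[noitemsep]
\item Let $d$ and $e$ be odd primes. Then $d\mid N$ or $e\mid N$ iff $V_N$ fits all the sets
\[\{(x,y,z)\in[0,1]^3\mid\max(x,\tfrac a{2d})+\max(y,\tfrac b{2e})+z\leq1\}\]
with integers $0<a<d$ and $0<b<e$.
\item For an integer $d\geq1$, we have $d\nmid N$ iff $V_N$ fits
\[\{(x,y,z)\in[0,1]^3\mid x=\tfrac1d,\ 2y+3z\leq1\}.\]
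\end{enumerate}
\end{lemma}
\begin{proof}
For Item~1, put $\alpha=\frac a{2d}$ and $\beta=\frac b{2e}$. The set is closed and downward closed. So $V_N$ fits it iff each of its grid points lies below a grid point that is maximal in the set. The maximal points are those with $x\geq\alpha$, $y\geq\beta$, and $x+y+z=1$.

Suppose that $d\mid N$ or $e\mid N$, so that $N\alpha$ or $N\beta$ is an integer. Given a point $\frac1N(i,j,k)$ of the set, let $i'=\lceil\max(i,N\alpha)\rceil$ and $j'=\lceil\max(j,N\beta)\rceil$. At most one of the two numbers is actually rounded, so $i'+j'\leq N-k$. Thus $\frac1N(i',j',N-i'-j')$ is a maximal point above the given one.

If neither prime divides $N$, choose $a$ and $b$ so that $N\alpha$ and $N\beta$ have the fractional parts $\frac1d$ and $\frac1e$. Then $\lceil N\alpha+N\beta\rceil<\lceil N\alpha\rceil+\lceil N\beta\rceil$. So the point $\frac1N(0,0,N-\lceil N\alpha+N\beta\rceil)$ belongs to the set and lies below no maximal point on the grid.

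For Item~2, if $d\nmid N$, the set contains no $V_N$-box. If $d\mid N$, it contains the grid point $(\frac1d,\frac{N-4}{2N},\frac1N)$, at which $2y+3z=1-\frac1N$. The upper corner of a maximal box satisfies $2y+3z=1$. Reaching such a corner on the grid would require $2i+3j=1$ with integers $i,j\geq0$, which is impossible.
\end{proof}

\begin{theorem}\label{thm:uniform}
It is $\nexp$-complete to decide whether an abduction problem $\Pmbb$ has a sufficient uniform scale, and hardness holds with four abducibles. If some $V_N$ is sufficient, the least such $N$ is at most $2^{2^{\poly(|\Pmbb|)}}$. There are problems of size $\poly(m)$ for which the least such $N$ exists and is at least $2^{2^m}$.
\end{theorem}
\begin{proof}
We begin with the upper bounds. A solution that is a $V_N$-box is $\Hmsf_{V_N}$-minimal iff none of its one-step enlargements is a solution. Such a step either closes an open endpoint, or moves a closed endpoint outwards by $\varepsilon=\frac1N$ within $[0,1]$ and makes it open. Once the open endpoints are fixed, this is a formula of linear arithmetic in the endpoints and $\varepsilon$, with boundedly many quantifier blocks.

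Consider the properties `there is an $\Hmsf_{V_N}$-solution' and `some $\Hmsf_{V_N}$-minimal solution is not minimal'. Apply Proposition~\ref{prop:QE}, write the endpoints as $i_j/N$, and multiply by $N$. Each property now says that one of $2^{\poly(|\Pmbb|)}$ linear systems in $(i_1,\ldots,i_{2n},N)$ has an integer solution with the given $N$. The coefficients have polynomially many bits, and over the integers we may take all inequalities to be non-strict. We include $N\geq1$ in each system.

There is an integer $B\leq2^{\poly(|\Pmbb|)}$ such that every integer solution of such a system has the form
\[\mathbf b+k_1\mathbf r_1+\cdots+k_{2n+1}\mathbf r_{2n+1}\qquad(k_j\in\mathbb N),\]
where $\mathbf b$ is an integer solution, the $\mathbf r_j$ are integer recession directions, and all their entries are bounded by $B$ \citep[Chapter~17]{Schrijver}. The $N$-coordinates $\rho_j$ of the $\mathbf r_j$ are non-negative. If $N>N_0=B+(2n+1)B!$, then $k_j\rho_j\geq B!$ for some $j$. Changing $k_j$ by $\pm B!/\rho_j$ then gives solutions for $N\pm B!$. Hence both properties, and with them the sufficiency of $V_N$, have period $B!$ above $N_0$.

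The least sufficient $N$ is therefore at most $N_0+B!$. We can guess it and test every system in exponential time, since integer programming in $k$ variables takes time $k^{O(k)}$ times a polynomial in the input size \citep{Kannan}.

For hardness, we reduce from succinct 3SAT, which is $\nexp$-complete \citep[Section~20.1]{Papadimitriou}. The input is a circuit that, given $k$, outputs the $k$th clause of a 3CNF $\Phi$ with $2^m$ variables. By \citet{Ingham}, there is a constant $i_0\geq2$ such that there is a prime between $i^3$ and $(i+1)^3$ for all $i\geq i_0$. Say that a prime \emph{represents} the $i$th literal if it lies between $(i_0+i)^3$ and $(i_0+i+1)^3$.

Choose a polynomially bounded $K\geq2$ such that positive integers $w<2^K$ can encode the tuples below. Define $D_w\subseteq[0,1]^3$ as follows.
\begin{itemize}[noitemsep]
\item $D_0=[0,2^{-K}]\times[0,1]^2$.
\item If $w$ encodes $(d,e,a,b)$, where $d$ and $e$ represent complementary literals, $0<a<d$, and $0<b<e$, then $D_w$ is the set in Item~1 of Lemma~\ref{lem:gadgets}.
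\item If $w$ encodes a clause index and primes $d_1,d_2,d_3$ representing the three literals of that clause, then $D_w$ is the set in Item~2 for $d=\operatorname{lcm}(d_1,d_2,d_3)$.
\item Otherwise, $D_w=\varnothing$.
\end{itemize}
Let $G=\bigcup_w\{w2^{-K}\}\times D_w$. It contains the origin. By Remark~\ref{rem:pieces} and Lemma~\ref{lem:gadgets}, $V_N$ fits $G$ iff three conditions hold:
\begin{enumerate}[(i),noitemsep]
\item $2^K\mid N$;
\item each variable has a literal all of whose representatives divide $N$;
\item each clause has a literal none of whose representatives divides $N$.
\end{enumerate}
Given such an $N$, making one literal as in (ii) false for each variable satisfies $\Phi$. Given a satisfying assignment, we can take for $N$ the product of $2^K$ and all primes representing false literals. Moreover, (ii) forces $N$ to have at least $2^m$ distinct prime factors. Applied to a trivially satisfiable $\Phi$, this gives the last claim of the theorem.

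It remains to present $G$ by a problem computable in polynomial time. The abducibles are $r,x,y,z$, and $\Gamma$ will define every other variable uniquely from them. Put $r_0=r$ and, for $j<K$, use the formulas
\[b_j\leftrightarrow(r_j\geq\tfrac12),\qquad r_{j+1}\leftrightarrow\bigl((r_j\odot r_j)\vee(\neg b_j\wedge(r_j\oplus r_j))\bigr).\]
The $b_j$ are the binary digits of a number $w$, and $r=w2^{-K}$ iff $r_K=0$. Since primality is in $\mathsf P$ \citep{AKS}, a Boolean circuit of polynomial size computes the type of $D_w$ and the numerators and denominators of its constants. We describe this circuit gate by gate.

A variable $u$ is defined to be half of $u'$ by $(u\oplus u)\leftrightarrow u'$ and $u\leq\frac12$. Sums not exceeding $1$ are given by $\oplus$. A fraction in $[0,1]$ whose numerator and denominator have the digits $a_j$ and $d_j$ ($j<L$) is the unique $\alpha\in[0,1]$ with
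\[\sum_{j<L}2^{j-L}\min(d_j,\alpha)=\sum_{j<L}2^{j-L}a_j.\]
After division by a power of $2$, each inequality defining $D_w$ can thus be tested by an interval literal on an auxiliary variable. We define a variable $o$ to be $1$ on $G$ and $0$ elsewhere, and take $\chi=o$.
\end{proof}

\begin{remark}
In all problems constructed for the lower bounds, every valuation of the abducibles extends to a model of $\Gamma$. Hence $\Gamma,\tau\models\sigma$ iff $\tau\models\sigma$ for interval terms over $\Amsf$. The lower bounds in Theorems~\ref{thm:two}--\ref{thm:uniform} therefore also hold if sufficiency is defined through the theory-minimal solutions of \citet{IK}.
\end{remark}

\section{Conclusion and Discussion}\label{sec:conclusion}
Once the hypotheses are fixed, the standard abductive tasks in $\Luk$ lie in the polynomial hierarchy \citep{IK}. We have shown that choosing the hypotheses is much harder. Values with polynomially many bits suffice to express one weakest explanation, and all of them if there are finitely many. But no algorithm decides whether some scale reports only weakest explanations, and among uniform scales this takes nondeterministic exponential time (Table~\ref{tab}). A general solver that must return weakest explanations therefore cannot rely on a sufficient scale computed in advance. It can instead enlarge each answer separately, as in Proposition~\ref{prop:easy}.

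Three cases are not covered by our proofs. Theorem~\ref{thm:two} uses one scale for both abducibles, and we do not know whether undecidability persists when each of two abducibles has its own scale. Simple clause problems with two or three abducibles are open as well. Finally, the hardness proof in Theorem~\ref{thm:uniform} uses theories that are not clausal, so uniform scales may be easier to find in the simple clause fragment.

\end{document}
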